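\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\de}{\delta}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\ang}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\epi}{epi}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newenvironment{condition}[1]{\par\medskip\noindent\textbf{Condition #1.}}{\par\medskip}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}

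\title{A Note on the Role of Polyhedrality in the\\ Finite Convergence of Alternating Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alternating projections between a polytope and a disjoint closed half space terminate, and one projection is enough if the half space is far away. We ask whether any other compact convex set behaves in this way for every half space. We show that the one-projection property characterizes polytopes, but finite convergence does not. For all $n\ge3$ and $k\ge2$ there is a nonpolyhedral convex body in $\R^n$ for which the method always terminates and, with distant half spaces, needs exactly $k$ projections onto the body in the worst case. Conversely, a body for which the method always terminates has countably many faces and is locally polyhedral outside a set of codimension three, and this codimension is sharp. There are no planar or semialgebraic examples other than polytopes.
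\end{abstract}

\section{Introduction}

In what follows, $B$ is a nonempty compact convex subset of the Euclidean space $\R^n$, and $A$ is a closed half space that does not meet $B$. From a point $a_0\in A$, the method of \emph{alternating projections} generates
\[
b_j=P_B(a_{j-1}),\qquad a_j=P_A(b_j),\qquad j\ge1,
\]
where $P_A$ and $P_B$ are the nearest point maps. By a theorem of Cheney and Goldstein \cite{CG}, $(b_j)$ converges to a point of $B$ closest to $A$. If $c$ is the outer normal of $A$, this point minimizes $\ang{c,\cdot}$ over $B$. We say that the sequence \emph{terminates} if some $b_j$ is already a minimizer.

Bui, Loxton and Moeini \cite{BLM} and Behling, Bello-Cruz and Santos \cite{BBS} showed that the sequence always terminates when $B$ is polyhedral. It was also observed in \cite{BLM} that $b_1$ is then a minimizer once $A$ and $a_0$ have been shifted far enough from $B$, so that a linear program is solved by one projection. This is closely related to the exact regularization of linear programs by Mangasarian and Meyer \cite{MM} and to the single-projection procedure of Nurminski \cite{Nur}.

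Beyond polyhedra, the literature treats one objective at a time. Finite convergence follows from weak sharp minima \cite{Fer,BF}, from the error bounds of \cite{BBS}, or from the transversality conditions of \cite{BLM}. In \cite{BBS}, termination of a given sequence is also characterized by an error bound along that sequence. The success of a single projection is equivalent to the existence of a Lagrange multiplier, by the work of Friedlander and Tseng \cite{FT}, and it is guaranteed by the sharpness condition of Bui et al.\ \cite{BBNT}. Many nonpolyhedral sets satisfy these conditions for \emph{some} objectives.

The method of \cite{BLM} works on a polytope for \emph{every} objective and every starting point. We ask whether polytopes are the only feasible regions with this property. To our knowledge, this question has not been considered. The answer has three parts.
\begin{enumerate}
\item[(1)] If one projection always suffices after a shift, then $B$ is a polytope (Theorem~\ref{one}).
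\item[(2)] If the method always terminates, then $B$ has countably many faces, and it is locally polyhedral except on faces of codimension at least three (Theorem~\ref{structure}). If $B$ is also planar or semialgebraic, then it is a polytope (Corollary~\ref{semi}).
\item[(3)] In every dimension $n\ge3$ there are nonpolyhedral bodies for which the method always terminates. On one of them, \emph{two} projections onto the body minimize every linear function after a shift, and every larger number of projections also occurs as the exact worst case (Theorem~\ref{main}).
\end{enumerate}
Part (3) is the main result. It cannot be obtained from weak sharp minima, since a set on which all linear functions have weak sharp minima is a polytope (Remark~\ref{sharp}). It also shows that the codimension in (2) cannot be improved. The geometric conditions in (2) are necessary ones; we do not claim that they are sufficient.

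Section~\ref{aux} collects the tools, including a lemma stating that near a minimizer the method arrives there at once or not at all. Section~\ref{conv} proves (1) and (2), and Section~\ref{special} contains the construction for (3).

\section{Preliminaries and auxiliary results}\label{aux}

We write $d(x,S)$ for the distance from $x$ to $S$, and $\ri S$, $\aff S$ and $\conv S$ for the relative interior, affine hull and convex hull of $S$. For a closed convex set $S$, the normal cone at $p\in S$ is $N_S(p)$ and the support function is $\sigma_S$. Thus $P_S(x)=p$ if and only if $x-p\in N_S(p)$. A \emph{convex body} is a compact convex set with nonempty interior. The set $B$ is \emph{polyhedral at} $p\in B$ if it coincides with a polyhedron near $p$.

The relative interiors of the nonempty faces of $B$ partition $B$ \cite[Theorem 18.2]{Roc}. The cone $N_B(\cdot)$ is constant on the relative interior of a face $G$, and we denote its value by $N(G)$. This cone is orthogonal to $G-G$ and is contained in $N_B(p)$ for every $p\in G$.

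For a unit vector $c$ and $\de>0$, set $M_c:=\min_{x\in B}\ang{c,x}$ and
\[
H_c:=\{x:\ang{c,x}=M_c\},\qquad F_c:=B\cap H_c,\qquad A_{c,\de}:=\{x:\ang{c,x}\le M_c-\de\}.
\]
Every closed half space disjoint from $B$ has the form $A_{c,\de}$, and we call $\de$ the \emph{gap}. We drop the subscript $c$ when it is clear. Define $J_\de:H\to H$ by
\[
J_\de(u):=P_H P_B(u-\de c).
\]
If $a_0=u-\de c$ with $u\in H$, then $a_j=J_\de^j(u)-\de c$ for all $j$. Since $a_1$ always has this form, it is enough to study the orbits of $J_\de$.

\begin{lemma}\label{basic}
Let $u\in H$, $u^+:=J_\de(u)$, and write $b:=P_B(u-\de c)=u^++hc$ with $h\ge0$.
\begin{enumerate}
\item For $q\in F$, the statements $u^+=q$, $b=q$ and $u-q-\de c\in N_B(q)$ are equivalent.
\item For every $q\in F$,
\begin{equation}\label{vi}
\de h\le\ang{u-u^+,u^+-q}.
\end{equation}
Moreover,
\begin{equation}\label{height}
\de h\le d(u,F)\,d(u^+,F).
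\end{equation}
\item The map $J_\de$ is nonexpansive and fixes every point of $F$. The limit $L(u):=\lim_jJ_\de^j(u)$ exists and lies in $F$, and $L$ is nonexpansive.
\item For every $\eta>0$ there is $\eps>0$, independent of $u$ and $\de$, such that $d(u,F)\le\eps\de$ implies $d(u^+,F)\le\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $u^+\in F$ and $h>0$, then $u^+$ is a point of $B$ closer to $u-\de c$ than $b$, which is impossible. This gives (i).

The inequality $\ang{u-\de c-b,q-b}\le0$ reads $(\de+h)h\le\ang{u-u^+,u^+-q}$. This gives \eqref{vi}, and hence
\begin{equation}\label{fejer}
\norm{u-q}^2\ge\norm{u-u^+}^2+\norm{u^+-q}^2+2\de h .
\end{equation}
Taking $q=P_F(u)$ in \eqref{fejer} shows that $\norm{u-u^+}\le d(u,F)$. Taking $q=P_F(u^+)$ in \eqref{vi} then gives \eqref{height}.

The first sentence of (iii) is clear. By \eqref{fejer}, the heights $h$ tend to zero along an orbit, so the orbit has a cluster point in $F$. The distance to this point is nonincreasing, so it is the limit. A pointwise limit of nonexpansive maps is nonexpansive.

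Finally, if $d(u,F)\le\eps\de$, then $h\le\eps\diam B$ by \eqref{height}. By compactness, points of $B$ with small height are close to $F$. Since $d(u^+,F)\le d(b,F)$, part (iv) follows.
\end{proof}

We will also let the gap vary. A \emph{run} is a sequence $u_0\in H$, $u_j=J_{\de_j}(u_{j-1})$, and for a run we put $D_j:=d(u_j,F)$. By Lemma~\ref{basic}(iii),
\begin{equation}\label{stay}
D_i\le D_j\quad\text{and}\quad\norm{u_i-u_j}\le2D_j\qquad\text{for all } i\ge j .
\end{equation}

\begin{definition}
A pair $(c,p)$ with $p\in F_c$ is \emph{regular} if there is a polyhedral cone $C$ such that $B\subset p+C$, $\ang{c,\cdot}\ge0$ on $C$, and $p+w\in B$ for all sufficiently small $w\in C\cap c^\perp$.
\end{definition}

If $B$ is polyhedral at $p\in F_c$, then $(c,p)$ is regular: take $C$ to be the tangent cone at $p$. The next lemma uses the argument of \cite[Lemma 3.1]{BBS}.

\begin{lemma}\label{regular}
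If $(c,p)$ is regular, then there are $r,\gamma>0$ such that $J_\de(u)\in F$ whenever $u\in H$, $\de>0$ and $\norm{u-p}\le\min\{r,\gamma\de\}$.
\end{lemma}

\begin{proof}
Choose finitely many unit generators $g_i$ of $C$, and let $\gamma$ be the least positive number among the $\ang{c,g_i}$, or $\gamma:=1$ if there is none. Let $w$ be the projection of $u-p$ onto the cone $C\cap c^\perp$, and set $q:=p+w$ and $v:=u-q$. Both $w$ and $v$ have norm at most $\norm{u-p}$, so $q\in F$ if $r$ is small. We have $\ang{v,w}=0$, and $\ang{v,g_i}\le0$ whenever $g_i\perp c$. Together with $\norm{v}\le\gamma\de$, this gives $\ang{v-\de c,g_i}\le0$ for all $i$ and $\ang{v-\de c,w}=0$. Hence $v-\de c\in N_{p+C}(q)\subset N_B(q)$, that is, $J_\de(u)=q$.
\end{proof}

For intersecting convex sets, Luke, Teboulle and Thao \cite{LTT} showed that alternating projections succeed after one iteration or never. The following is a local counterpart for a positive gap. It requires no regularity.

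\begin{lemma}\label{never}
Let $q\in F$. There is $\rho>0$, depending only on $c$ and the cone $N_B(q)$, with the following property. If $u\in H$, $\norm{u-q}<\rho\de$ and $J_\de^j(u)=q$ for some $j$, then $J_\de(u)=q$.
\end{lemma}

\begin{proof}
Let $K:=\{v\in c^\perp:v-c\in N_B(q)\}$, a closed convex set containing $0$. If $e$ is a unit vector in the closed cone generated by $K$, then $\sigma_K(e)>0$, since otherwise $\ang{e,e}\le0$. By lower semicontinuity and compactness, there is $\rho>0$ such that $\sigma_K(w)\ge\rho\norm w$ on this cone.

The distance to $q$ does not increase along the orbit, so it suffices to treat $j=2$. Let $w:=J_\de(u)-q$, and let $h$ be as in Lemma~\ref{basic}. Since $J_\de(q+w)=q$, we have $w\in\de K$. Since $q+w+hc\in B$, every $v\in K$ satisfies $\ang{v-c,w+hc}\le0$, so $\sigma_K(w)\le h$. By \eqref{vi},
\[
\rho\de\norm w\le\de h\le\ang{u-q-w,w}\le\norm{u-q}\norm w .
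\]
This forces $w=0$.
\end{proof}

We will use the following classical result.

\begin{theorem}[Klee \cite{Klee}]\label{klee}
A compact convex subset of $\R^n$, $n\ge2$, is a polytope if its orthogonal projection onto every two-dimensional subspace is a polytope.
\end{theorem}

\section{Convergence results}\label{conv}

We first state the properties that we study. Condition~1 is finite convergence for all half spaces. Condition~1$'$ asks for only one good half space in each direction. Condition~2 is a quantitative property that we will verify in Section~\ref{special}.

\begin{condition}{1}
For every unit vector $c$ and every $\de>0$, all sequences of alternating projections between $A_{c,\de}$ and $B$ terminate.
\end{condition}

\begin{condition}{1$'$}
For every unit vector $c$ there is $\de>0$ such that all sequences of alternating projections between $A_{c,\de}$ and $B$ terminate.
\end{condition}

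\begin{condition}{2}
Given an integer $k\ge1$: for every unit vector $c$ and every $\de_0>0$, there is $\eps>0$ such that each run with $\de_1,\dots,\de_k\ge\de_0$ and $D_0\le\eps\de_1$ satisfies $u_k\in F_c$.
\end{condition}

\begin{definition}
The \emph{projection number} $\nu(B)$ is the least integer $k\ge1$ with the following property: for every unit vector $c$ and every bounded set $U\subset H_c$, we have $J_\de^k(U)\subset F_c$ for all sufficiently large $\de$. If there is no such $k$, then $\nu(B):=\infty$.
\end{definition}

Thus $\nu(B)$ counts the projections onto $B$ that are needed once the half space and the starting point have been shifted far away. Since every orbit converges to a point of $F$, Condition~2 implies Condition~1, and clearly it implies $\nu(B)\le k$. For the same reason, $\nu(B)<\infty$ implies Condition~1$'$.

\begin{theorem}\label{one}
The following statements are equivalent.
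\begin{enumerate}
\item $B$ is a polytope.
\item Condition 2 holds with $k=1$.
\item $\nu(B)=1$.
\item For every unit vector $c$ and every $u\in H_c$, there is $\de>0$ with $P_B(u-\de c)\in F_c$.
\end{enumerate}
\end{theorem}

\begin{proof}
The implication from (i) to (ii) is the known one. Choose $\gamma>0$ such that $\ang{c,y}\ge M_c+\gamma$ for every vertex $y\notin F$, and let $q:=P_F(u)$. The number $\ang{u-\de c-q,y-q}$ is nonpositive for $y\in F$, and is at most $d(u,F)\diam B-\de\gamma$ at the other vertices. Hence $P_B(u-\de c)=q$ when $d(u,F)\diam B\le\de\gamma$. The implications from (ii) to (iii) and from (iii) to (iv) are immediate.

Assume (iv), and suppose that $B$ is not a polytope. By Theorem~\ref{klee}, its projection $B'$ onto some two-dimensional subspace $E$ has infinitely many extreme points. Choose extreme points $p_i\to p'$ with $p_i\ne p'$, and unit vectors $c_i\in E$ such that $p_i$ minimizes $\ang{c_i,\cdot}$ over $B'$. We may assume that $c_i\to c$ and
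\[
\frac{p_i-p'}{\norm{p_i-p'}}\to v .
\]
Then $p'$ minimizes $\ang{c,\cdot}$ over $B'$. From $\ang{c_i,p_i-p'}\le0\le\ang{c,p_i-p'}$ we get $v\perp c$.

We claim that $p'+\tau v\notin B'$ for all $\tau>0$. Suppose otherwise, and take an interior point $y$ of $B'$. Write $p_i-p'=\alpha_i\tau v+\beta_i(y-p')$. Then $\beta_i\ge0$, and for large $i$ we have $\alpha_i>0$ and $\alpha_i+\beta_i<1$. This contradicts the extremality of $p_i$.

Let $p\in B$ project onto $p'$. Then $p\in F_c$, and the claim gives $\ang{v,q-p}\le0$ for all $q\in F_c$. So $p$ is the point of $F_c$ nearest to $p+v-\de c$, for every $\de$. Applying (iv) to $u=p+v$, we find $\de$ with $v-\de c\in N_B(p)$. Hence $\ang{v-\de c,p_i-p'}\le0$ for all $i$. In the limit, $1=\ang{v-\de c,v}\le0$, a contradiction.
\end{proof}

\begin{remark}\label{sharp}
\begin{enumerate}
\item Suppose that every linear function has weak sharp minima on $B$. This means that for each $c$ there is $\gamma>0$ with $\ang{c,y}-M_c\ge\gamma\,d(y,F_c)$ for all $y\in B$. By \eqref{height}, $J_\de(u)\in F$ whenever $d(u,F)<\gamma\de$. Hence $B$ is a polytope.
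\item Theorem~\ref{one} fails in infinite-dimensional Hilbert spaces. Let $B$ be the closed convex hull of the points $\pm e_i/i$, where $(e_i)$ is an orthonormal basis. For each unit vector $c$, finitely many of these points minimize $\ang{c,\cdot}$, and the values at the others exceed the minimum by at least some $\gamma>0$. The first paragraph of the proof therefore applies.
\end{enumerate}
\end{remark}

The proof of Theorem~\ref{one} relies on knowing where a successful projection must land. With several projections the landing point is unknown. We get around this with Lemma~\ref{never} and the Brouwer degree.

\begin{theorem}\label{structure}
Suppose that a convex body $B\subset\R^n$ satisfies Condition 1$'$.
\begin{enumerate}
\item For every unit vector $c$, we have $\dim F_c+\dim N(F_c)=n$ and $-c\in\ri N(F_c)$.
\item Every nonempty proper face of $B$ has the form $F_c$, and $B$ has at most countably many faces.
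\item The points at which $B$ is not polyhedral lie in faces of dimension at most $n-3$. In particular, they form a countable set if $n=3$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $c$ and a gap $\de$ given by Condition 1$'$, and let $V$ be the subspace parallel to $\aff F$. Let $\rho$ be the constant of Lemma~\ref{never} for the cone $N(F)$. Every orbit of $J_\de$ reaches its limit. Hence, by Lemmas~\ref{never} and~\ref{basic}(i), for all $u\in H$,
\begin{equation}\label{key}
N_B(L(u))=N(F)\ \text{ and }\ \norm{u-L(u)}<\rho\de
\quad\Longrightarrow\quad u-L(u)-\de c\in N(F)\subset V^\perp .
\end{equation}

(i) Let $p\in\ri F$, and let $v\in V^\perp\cap c^\perp$ be small. The point $q:=L(p+v)$ satisfies $\norm{q-p}\le\norm v$. Thus $q\in\ri F$, and \eqref{key} applies to $u=p+v$. It gives $p-q\in V\cap V^\perp$, so $q=p$ and $v-\de c\in N(F)$. Since $N(F)$ is a cone, it contains a neighbourhood of $-c$ in $V^\perp$. This proves (i).

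(ii) We first show that
\begin{equation}\label{ri}
p\in F\ \text{ and }\ N_B(p)=N(F)\quad\Longrightarrow\quad p\in\ri F .
\end{equation}
Suppose that such a point $p$ lies on the relative boundary of $F$, so that $\dim F\ge1$. Let $U$ be a closed ball in $\aff F$ with centre $p$ and radius less than $\rho\de/2$. For $u\in U$ we have $\norm{u-L(u)}\le2\norm{u-p}<\rho\de$ and $u-L(u)\in V$. By \eqref{key}, if $L(u)\in\ri F\cup\{p\}$, then $u=L(u)$.

In particular, the continuous map $L:U\to\aff F$ omits the value $p$ on the relative boundary of $U$. Its Brouwer degree is therefore the same at all points $q\in\aff F$ near $p$. If $q\notin F$, then $q$ has no preimage and the degree is $0$. If $q\in\ri F$, then its only preimage is $q$, near which $L$ is the identity, so the degree is $1$. Both kinds of points occur arbitrarily near $p$. This contradiction proves \eqref{ri}.

Now let $p$ be any boundary point of $B$, and choose a unit vector $c$ with $-c\in\ri N_B(p)$. For $v\in N_B(p)$ we have $-c-\tau v\in N_B(p)$ for small $\tau>0$. Hence $\ang{v,q-p}=0$ for all $q\in F_c$, and so $v\in N(F_c)$. Thus $N_B(p)=N(F_c)$, and \eqref{ri} gives $p\in\ri F_c$. Since distinct faces have disjoint relative interiors, every nonempty proper face equals some $F_c$.

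By (i), the set $\ri G+\ri N(G)$ is nonempty and open in $\R^n$ for every such face $G$. These sets are pairwise disjoint, because $P_B$ maps each of them into the corresponding $\ri G$. Hence there are at most countably many of them.

(iii) Clearly $B$ is polyhedral at its interior points and at relative interior points of faces of dimension $n-1$. Let $p\in\ri G$ with $\dim G=n-2$. By (i) and (ii), $N(G)$ is two-dimensional. It is pointed because $B$ is a body, so it is generated by two linearly independent unit vectors $-c_1$ and $-c_2$. Each $F_{c_i}$ contains $G$, and the inclusion is strict by (i), since $-c_i\notin\ri N(G)$. Choose $q_i\in F_{c_i}\setminus G$. Then $q_i\notin\aff G$, so
\[
B\subset\{x:\ang{c_i,x-p}\ge0,\ i=1,2\}=\aff G+\R_+(q_1-p)+\R_+(q_2-p).
\]
All points of this wedge near $p$ lie in $\conv(G\cup\{q_1,q_2\})\subset B$. Hence $B$ is polyhedral at $p$.
\end{proof}

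\begin{corollary}\label{semi}
Suppose that the compact convex set $B$ has dimension at most two or is semialgebraic. Then each of Condition 1, Condition 1$'$ and $\nu(B)<\infty$ holds if and only if $B$ is a polytope.
\end{corollary}

\begin{proof}
By Theorem~\ref{one}, it suffices to show that Condition 1$'$ forces $B$ to be a polytope. If $c$ is parallel to $\aff B$, then a sequence started in $\aff B$ stays there. We may therefore assume that $B$ is a body. If $n\le2$, then $B$ is polyhedral at every point by Theorem~\ref{structure}(iii), so its extreme points cannot accumulate. If $B$ is semialgebraic, then so is its set of extreme points, by the Tarski--Seidenberg theorem. This set is countable by Theorem~\ref{structure}(ii), and a countable semialgebraic set is finite. In both cases $B$ has finitely many extreme points.
\end{proof}

For instance, let $B$ be the compact feasible region of a semidefinite or second-order cone program. Unless $B$ is a polytope, there is an objective for which every gap admits a sequence that never terminates.

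\section{Special case: Nonpolyhedral bodies with finite convergence}\label{special}

We now show that the exceptional set allowed by Theorem~\ref{structure}(iii) does occur.

\begin{theorem}\label{main}
For all integers $n\ge3$ and $k\ge2$ there is a convex body $B\subset\R^n$ such that:
\begin{enumerate}
\item the points at which $B$ is not polyhedral form a face of dimension $n-3$;
\item $B$ satisfies Condition 2 with this $k$, and hence Condition 1;
\item $\nu(B)=k$.
\end{enumerate}
\end{theorem}

Let $T:=\{1,\frac12,\frac14,\dots\}$, and fix integers $m,\ell\ge1$. For $u=(x,y)\in\R^2$, define
\begin{align*}
s(u)&:=\sup_{t\in T}\,\max\{0,\,-x,\,t(y-tx)\},\\
g(u)&:=\sup_{t\in T}\,\max\{0,\,t^\ell(y+t^m(x-t))\},
\end{align*}
and $f:=\max\{s,g\}$. The function $f$ is finite, convex and nonnegative, and $f(0)=0$. We call the affine functions in these formulas its \emph{pieces}. Consider the convex body
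\[
B(m,\ell):=\{(x,y,z)\in[-1,1]^3:z\ge f(x,y)\}.
\]
We will prove Theorem~\ref{main} for $B(k-1,k-1)\times[-1,1]^{n-3}$.

The only delicate direction is $c=e_3=(0,0,1)$. For this direction we identify $H=\{z=0\}$ with $\R^2$. Then
\[
F_{e_3}=\{(x,y):0\le x\le1,\ -1\le y\le-\psi(x)\},\qquad\psi(x):=\sup_{t\in T}t^m(x-t).
\]
Only terms with $t<x$ are positive, and for $0<x\le1$ the set $T$ meets $(x/4,x/2]$. Hence
\begin{equation}\label{psi}
\tfrac12(x/4)^m\,x\le\psi(x)\le x^{m+1},\qquad0\le x\le1 .
\end{equation}
In particular, $F_{e_3}$ is not a polygon near $0$, so $B(m,\ell)$ is not polyhedral at the origin.

The two functions have different roles. The pieces of $g$ make each edge on the curved side of $F_{e_3}$ sharp, but the sharpness fades near the origin. The pieces of $s$ steer an iterate that misses the face into a thin region along the positive $x$-axis. There it is much closer to the face than to the origin, and the remaining sharpness is enough to capture it.

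\begin{proposition}\label{pairs}
The body $B(m,\ell)$ is polyhedral at every point other than the origin. Every pair $(c,p)$ with $p\in F_c$ is regular, except possibly $(e_3,0)$.
\end{proposition}

\begin{proof}
Let $p=(x,y,z)\ne0$ lie in the body. The pieces indexed by $t$ tend to $0$ uniformly on bounded sets as $t\to0$. So if $z>0$, only finitely many constraints matter near $p$. If $z=0$, then $y<0$ by \eqref{psi}. All pieces with small $t$ are then negative on a fixed neighbourhood of $(x,y)$, and their constraints follow there from $z\ge0$. This proves the first assertion. It remains to consider $p=0$ and $c\ne e_3$.

If the piece of $g$ indexed by $t$ is positive at $u=(x,y)$, then
\begin{equation}\label{pos}
t^{m+1}<y+t^mx\le2\norm u .
\end{equation}
Hence $g(u)=o(\norm u)$ as $u\to0$. Also $s=\sigma_K$, where
\[
K:=\conv\big(\{(0,0),(-1,0)\}\cup\{(-t^2,t):t\in T\}\big).
\]
It follows that $\partial f(0)=K$. Since $0\in F_c$ and $c\ne e_3$, the vector $c$ is a positive multiple of $(-\kappa,1)$ for some $\kappa\in K\setminus\{0\}$. The first coordinate of $\kappa$ is negative and $0\in K$, so $(1,0)\notin N_K(\kappa)$.

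We claim that $g(u)\le s(u)$ for all small $u\in N_K(\kappa)$. Otherwise there are points $(x_i,y_i)\to0$ in $N_K(\kappa)$ at which $g>s$, and whose directions converge to a unit vector $(\xi,\eta)\in N_K(\kappa)$. Since $g(u)=o(\norm u)$, we have $s(\xi,\eta)=0$, which means that $\xi\ge0\ge\eta$. On the other hand, \eqref{pos} gives $y_i>-t_i^mx_i$ with $t_i\to0$, so $\eta\ge0$. Thus $(\xi,\eta)=(1,0)$, a contradiction.

Let $K'\subset K$ be the polygon obtained by omitting the points with $t<\tau$ from the definition of $K$. For small $\tau>0$, the sets $K'$ and $K$ coincide near $\kappa$. The polyhedral cone $C:=\epi\sigma_{K'}$ contains the body, and $\ang{c,\cdot}\ge0$ on $C$. Moreover,
\[
C\cap c^\perp=\{(u,\ang{\kappa,u}):u\in N_K(\kappa)\}.
\]
For small $u\in N_K(\kappa)$, the claim gives $f(u)=s(u)=\ang{\kappa,u}$. So the small elements of $C\cap c^\perp$ lie in the body, and $(c,0)$ is regular.
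\end{proof}

\begin{lemma}\label{contract}
Consider a run $u_j=(x_j,y_j)$ for $B(m,\ell)$ and $c=e_3$. If $j\ge1$, $u_j\notin F$ and $D_{j-1}<\de_j/4$, then $x_j>0$ and
\begin{equation}\label{rec}
D_j\le\max\left\{2x_j^{m+1},\ \frac{32\,x_jD_{j-1}}{\de_j}\right\}.
\end{equation}
\end{lemma}

\begin{proof}
Write $(x,y):=u_j\in[-1,1]^2$. By \eqref{height},
\begin{equation}\label{fsmall}
f(x,y)\le\frac{D_{j-1}D_j}{\de_j}<\frac{D_j}4 .
\end{equation}
If $x\le0$, comparison with the point $(0,\min\{y,0\})\in F$ gives $D_j\le\max\{-x,y-x\}\le f(x,y)$, contrary to \eqref{fsmall}. So $x>0$. As $u_j\notin F$, we have $y>-\psi(x)$, and comparison with $(x,-\psi(x))$ gives $D_j\le y+x^{m+1}$. If $y>2x$, then $f(x,y)\ge y-x\ge y/2\ge D_j/4$, again contrary to \eqref{fsmall}. So $y\le2x$.

Suppose that $D_j>2x^{m+1}$. Then $y\ge D_j/2>0$, and there is $t\in T$ with $y/(4x)<t\le y/(2x)$. Thus
\[
f(x,y)\ge t(y-tx)\ge\frac{y^2}{8x}\ge\frac{D_j^2}{32x}.
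\]
Combining this with \eqref{fsmall} gives \eqref{rec}.
\end{proof}

For the lower bounds we need the optimality condition for a step with $c=e_3$. If $u_{j-1}$ is near $0$, then the projection of $(u_{j-1},-\de)$ onto the body is near the origin, where the body coincides with $\epi f$. Hence
\begin{equation}\label{prox}
u_{j-1}-u_j\in(\de+f(u_j))\,\partial f(u_j).
\end{equation}
The pieces form a compact family, so $\partial f(u)$ is the convex hull of the gradients of the pieces that are active at $u$. An active piece is nonnegative at $u$.

\begin{proof}[Proof of Theorem~\ref{main}]
Let $m=\ell=k-1$. We first treat $n=3$ and $B=B(m,m)$. Part (i) follows from \eqref{psi} and Proposition~\ref{pairs}, since the origin is an extreme point of the face $F_{e_3}$.

\emph{Step 1: $k$ projections suffice.}
Suppose that Condition 2 fails for some $c$ and $\de_0$. Then there is a sequence of runs with all gaps at least $\de_0$, with $D_0/\de_1\to0$, and with $u_1,\dots,u_k\notin F$. Limits in this step refer to this sequence of runs. By Lemma~\ref{basic}(iv), $D_1\to0$, and we may assume that $u_1\to p\in F$. If $(c,p)$ were regular, Lemma~\ref{regular} would eventually give $u_2\in F$. Hence $c=e_3$ and $p=0$, by Proposition~\ref{pairs}.

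By \eqref{stay}, $D_{j-1}/\de_j\to0$ for each $j\le k$, so Lemma~\ref{contract} eventually applies at every step. For $j=1$ it gives $x_1>0$ and $D_1=o(x_1)$. By \eqref{stay}, $x_j/x_1\to1$ for $1\le j\le k$. Induction with \eqref{rec} now gives
\[
D_j=o(x_1^j),\qquad j=1,\dots,m .
\]

Let $q:=P_F(u_m)$. This is a boundary point of $F$ in the plane, and $\norm{q-u_m}=o(x_1)$. Hence $q=(\bar x,-\psi(\bar x))$ with $\bar x/x_1\to1$. Near $q$, the set $F$ is defined by the inequalities $y+t^m(x-t)\le0$ with $t$ in the finite set $I:=\{t\in T:t^m(\bar x-t)=\psi(\bar x)\}$. Therefore
\[
u_m-q=\sum_{t\in I}\mu_t\,(t^m,1),\qquad\mu_t\ge0,\qquad\sum_{t\in I}\mu_t\le D_m .
\]
For $t\in I$, inequality \eqref{psi} gives $t^m\ge\psi(\bar x)/\bar x\ge\frac12(\bar x/4)^m$. Since $D_m=o(\bar x^m)$, the number $\theta:=\sum_{t\in I}\mu_tt^{-m}$ tends to $0$. So eventually $\theta\le\de_k$, and all coefficients are nonnegative in the identity
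\[
(u_m-q,\,-\de_k)=\sum_{t\in I}\mu_tt^{-m}\,(t^{2m},t^m,-1)+(\de_k-\theta)\,(0,0,-1).
\]
The vectors on the right are outer normals of constraints of $B$ that are active at $(q,0)$. By Lemma~\ref{basic}(i), $u_k=u_{m+1}=q\in F$, a contradiction. This proves (ii), and hence $\nu(B)\le k$.

\emph{Step 2: $k-1$ projections do not suffice.}
Let $c=e_3$. At a point $(x,y)$ with $x>0$, the piece $-x$ is not active. An active piece $t(y-tx)$ has $t\le y/x$. An active piece $t^m(y+t^m(x-t))$ has either $t\le2x$ or $t^mx\le t^m(t-x)\le y$. Writing $y^+:=\max\{y,0\}$, we conclude that
\begin{equation}\label{sub}
|\zeta_1|\le\zeta_2\le(2x)^m+\frac{y^+}{x}\qquad\text{for all }(\zeta_1,\zeta_2)\in\partial f(x,y).
\end{equation}

Fix any $\de>0$, and let $\eps\to0^+$. Put $u_1:=(\eps,\eps^{3/2})$, choose $\zeta\in\partial f(u_1)$, and set $u_0:=u_1+(\de+f(u_1))\zeta$. Then $(u_0,-\de)-(u_1,f(u_1))$ is normal to $B$ at $(u_1,f(u_1))$, so $J_\de(u_0)=u_1$. By \eqref{sub}, $u_0\to0$.

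Continue the orbit of $J_\de$. Since $D_1\le\eps^{3/2}+\eps^{m+1}=o(\eps)$, \eqref{stay} gives $x_j/\eps\to1$ for all $j\ge1$. By \eqref{prox} and \eqref{sub}, there is a constant $\Lambda$, depending only on $m$ and $\de$, such that for small $\eps$,
\[
y_j^+\le\Lambda\left(\eps^m+\frac{y_{j+1}^+}{\eps}\right),\qquad j\ge1 .
\]
If $u_m\in F$, then $y_m^+=0$, and backward induction gives $y_j^+=O(\eps^{j+1})$ for $j=m,\dots,1$. For small $\eps$ this contradicts $y_1=\eps^{3/2}$. Thus, for every gap $\de$, there are points $u_0$ arbitrarily near $0$ with $J_\de^{k-1}(u_0)\notin F$. This proves (iii).

\emph{Step 3: higher dimensions.}
Let $B:=B'\times B''$, where $B':=B(m,m)$ and $B'':=[-1,1]^{n-3}$. The points at which $B$ is not polyhedral form the face $\{0\}\times B''$. Taking $c=(e_3,0)$ and starting points with second component $0$, Step~2 gives $\nu(B)\ge k$. Both factors satisfy Condition 2 with this $k$, by Step~1 and Theorem~\ref{one}. It remains to transfer this condition to the product.

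Let $c=(c',c'')$. Then $F=F'\times F''$, where $F'$ and $F''$ are the sets of minimizers in the two factors. Consider a run with gaps at least $\de_0$ and $D_0\le\eps\de_1$, and write $(b_j',b_j''):=P_B(u_{j-1}-\de_jc)$. We show that $b_k'\in F'$ if $\eps$ is small. The proof that $b_k''\in F''$ is the same.

If $c'=0$, then $F'=B'$ and there is nothing to prove. Otherwise let $\gamma:=\norm{c'}$ and $\hat c:=c'/\gamma$, and let $H'$ be the hyperplane $H_{\hat c}$ for $B'$. By Lemma~\ref{basic}(iv) and \eqref{stay}, for small $\eps$ we have $D_{j-1}\le\gamma\de_j/2$ for all $j\le k$. Let $v_j$ be the projection onto $H'$ of the first component of $u_j$. That component is within $D_j$ of $F'$, so
\[
b_j'=P_{B'}(v_{j-1}-\de_j'\hat c)\qquad\text{for some }\de_j'\ge\gamma\de_j-D_{j-1}\ge\gamma\de_j/2 .
\]
For $j\ge1$, the first component of $u_j$ differs from $b_j'$ by a multiple of $\hat c$, so $v_j=P_{H'}(b_j')$. Hence $(v_j)$ is a run for $B'$ and $\hat c$. Its gaps are at least $\gamma\de_0/2$, and $d(v_0,F')\le D_0\le(2\eps/\gamma)\de_1'$. For small $\eps$, Condition 2 for $B'$ gives $v_k\in F'$, and so $b_k'\in F'$ by Lemma~\ref{basic}(i).
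\end{proof}

The same family shows that Condition 1 alone gives no bound on the number of projections.

\begin{example}
The body $B(1,3)$ satisfies Condition 1 and has projection number $\infty$.

To verify Condition 1, suppose that some orbit $(u_j)$ never enters $F$. By Lemma~\ref{regular} and Proposition~\ref{pairs}, $c=e_3$ and $u_j\to0$. Lemma~\ref{contract} gives $x_j>0$ for large $j$, and $D_j=o(x_j)$. However, letting $i\to\infty$ in \eqref{stay} gives $x_j\le\norm{u_j}\le2D_j$, a contradiction.

Next, fix $\de>0$, let $c=e_3$, and start from $u_0=(\eps,0)$ with $\eps>0$ small. Since $D_0\le\eps^2$, the orbit stays near $0$ and $\eps/2\le x_j\le2\eps$ for all $j$. Every piece is nondecreasing in $y$, so \eqref{prox} gives $y_j\le0$. At a point with $y\le0<x$, the only nonzero pieces that can be active are $t^3(y+t(x-t))$ with $t\le x$. Hence each projection lowers $y_j$ by at most $2\de(2\eps)^3$. By \eqref{psi}, reaching $F$ requires $y_j\le-\eps^2/32$. So at least $1/(512\,\de\eps)$ projections are needed, and this number is unbounded as $\eps\to0$.
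\end{example}

\end{document}
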